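\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{pro}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\HK}{\mathcal H_K}
\newcommand{\N}{\mathcal N}
\newcommand{\la}{\lambda}
\newcommand{\fs}{f_{\hat D,\la}^{\sigma}}
\newcommand{\fls}{f_{\hat D,\la}^{ls}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{A Second-Moment Proof of the Learning Rates of\\ Robust Distribution Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distribution regression predicts a real response from a probability measure that is seen only through a finite sample. Yu, Ho and Zhou obtained learning rates for a robust kernel method for this problem, whose loss depends on a scaling parameter $\sigma$ and may be non-convex. We give a short, self-contained proof of their theorem. The first-order condition of the algorithm is tested against the error, and the resulting identity is estimated by the Cauchy--Schwarz inequality and three second moments. No concentration inequality or intermediate estimator is needed, and one calculation covers every regularity index $r>0$. The argument applies to all stationary points and improves the $\sigma$-dependent term by a factor $\sqrt\la$, where $\la$ is the regularization parameter.
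\end{abstract}

\section{Introduction}
In multi-instance learning and related tasks, a label is attached to a whole population, of which only a few members are observed. Distribution regression (DR) models this by two stages of sampling \cite{szabo,fang}. First, pairs $(x_i,y_i)$, $1\le i\le n$, are drawn i.i.d., where $x_i$ is a Borel probability measure on a compact metric space $\bar X$ and $y_i\in\mathbb R$. Given these pairs, points $x_{i,1},\dots,x_{i,d_i}$ are then drawn independently from $x_i$. The learner receives $\hat D=\{(\{x_{i,j}\}_{j=1}^{d_i},y_i)\}_{i=1}^n$.

Let $k$ be a Mercer kernel on $\bar X$ with reproducing kernel Hilbert space (RKHS) $H$. A probability measure $x$ is represented by its mean embedding $\mu_x=\int k(\cdot,v)\,dx(v)$, and these embeddings form a compact set $X_\mu\subset H$. The true and the observed inputs are
\[
\mu_i=\mu_{x_i},\qquad \hat\mu_i=\frac1{d_i}\sum_{j=1}^{d_i}k(\cdot,x_{i,j}).
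\]
Write $D=\{(\mu_i,y_i)\}_{i=1}^n$, so that $n=|D|$, and let $\rho$ be the law of $(\mu_i,y_i)$. The target is the regression function $f_\rho(\mu)=\int y\,d\rho(y|\mu)$.

Let $K$ be a Mercer kernel on $X_\mu$ with RKHS $(\HK,\|\cdot\|_K)$. The robust distribution regression (RDR) estimator $\fs$ of Yu, Ho and Zhou \cite{yhz} minimizes
\begin{equation}\label{alg}
\frac{\sigma^2}{n}\sum_{i=1}^nV\Big(\frac{(y_i-f(\hat\mu_i))^2}{\sigma^2}\Big)+\la\|f\|_K^2,\qquad f\in\HK,
\end{equation}
where $\la,\sigma>0$ and $V$ is a windowing function. The choice $V(t)=t$ gives the least squares estimator $\fls$. The choices $1-e^{-t}$ and $\log(1+t)$ give the non-convex Welsch and Cauchy losses.

Our purpose is to prove the main theorem of \cite{yhz}, on the rate at which $\fs$ approaches $f_\rho$, by elementary means. The contributions are as follows. (i) We control the output noise, the approximation error, the second sampling stage and the robust loss together, through one identity in the empirical norm. Three second moments then turn this identity into a bound in expectation. (ii) With no extra work, the proof covers every stationary point of \eqref{alg} and gives a smaller $\sigma$-dependent term.

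\section{Main results}
The assumptions are those of \cite{yhz}. We have $|y|\le M$ almost surely, and we put $B_k=\sup_v k(v,v)$ and $\kappa=\sup_\mu\sqrt{K(\mu,\mu)}$. For some $\alpha\in(0,1]$ and $L>0$, the functions $K_\mu=K(\mu,\cdot)$ satisfy
\begin{equation}\label{holder}
\|K_\mu-K_{\mu'}\|_K\le L\|\mu-\mu'\|_H^\alpha,\qquad \mu,\mu'\in X_\mu.
\end{equation}
The function $V$ is differentiable on $[0,\infty)$, with right derivative $V'(0)=1$, and for some constants $C_V$, $c_p$ and $p\ge0$,
\begin{equation}\label{window}
0<V'(t)\le C_V,\qquad |V'(t)-1|\le c_pt^p,\qquad t>0.
\end{equation}
The mean value theorem gives $C_V\ge V'(0)=1$. These conditions are in force throughout.

Let $\rho_{X_\mu}$ be the law of $\mu_i$, and let $\|\cdot\|_\rho$ and $\ip{\cdot}{\cdot}_\rho$ be the norm and inner product of $L^2=L^2(\rho_{X_\mu})$. The integral operator of $K$ is $L_Kg=\int g(\mu)K_\mu\,d\rho_{X_\mu}(\mu)$. For explicit rates we use the \emph{regularity condition}
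\begin{equation}\label{reg}
f_\rho=L_K^rg_\rho\quad\text{for some } r>0 \text{ and } g_\rho\in L^2,
\end{equation}
and the \emph{capacity condition} that, for some $\beta\in(0,1]$ and $C_0>0$,
\begin{equation}\label{cap}
\N(\la):=\Tr\big((\la I+L_K)^{-1}L_K\big)\le C_0\la^{-\beta},\qquad\la>0.
\end{equation}

From now on $d=\min_id_i$, and $\fs$ is any measurably chosen stationary point of \eqref{alg}. This includes any minimizer. Expectations are taken over both sampling stages.

\begin{thm}\label{rates}
Assume \eqref{reg} and \eqref{cap}, and put $q=\min\{r,1\}$ and $s=\max\{q,\frac12\}$. If
\[
\la=n^{-\frac1{2s+\beta}}\qquad\text{and}\qquad d\ge n^{\frac{2s+1}{\alpha(2s+\beta)}},
\]
then for all $n\ge1$ and $\sigma>0$,
\begin{equation}\label{main}
\E\big\|\fs-f_\rho\big\|_\rho\le C\max\bigg\{n^{-\frac q{2s+\beta}},\ \frac{n^{\frac{p+1/2}{2s+\beta}}}{\sigma^{2p}}\bigg\},
\end{equation}
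where $C$ does not depend on $n$, $\sigma$ or the $d_i$.
\end{thm}

In the three regularity ranges, the statement reads as follows.
\[
\renewcommand{\arraystretch}{1.7}
\begin{array}{c|c|c|c}
r&\la&\text{lower bound on }d&\text{terms in \eqref{main}}\\\hline
(0,\frac12)&n^{-\frac1{1+\beta}}&n^{\frac2{\alpha(1+\beta)}}&n^{-\frac r{1+\beta}},\quad \sigma^{-2p}n^{\frac{p+1/2}{1+\beta}}\\
{[\frac12,1]}&n^{-\frac1{2r+\beta}}&n^{\frac{2r+1}{\alpha(2r+\beta)}}&n^{-\frac r{2r+\beta}},\quad \sigma^{-2p}n^{\frac{p+1/2}{2r+\beta}}\\
(1,\infty)&n^{-\frac1{2+\beta}}&n^{\frac3{\alpha(2+\beta)}}&n^{-\frac1{2+\beta}},\quad \sigma^{-2p}n^{\frac{p+1/2}{2+\beta}}
\end{array}
\]
These are the parameters and rates of \cite[Theorem 1]{yhz}, except that $p+1$ there has become $p+\frac12$. Hence Theorem \ref{rates} contains that result.

Rates for least squares DR were established by Szab\'o et al.\ \cite{szabo} and refined by Fang, Guo and Zhou \cite{fang}. The proof in \cite{yhz}, which is the only earlier proof for RDR known to us, extends their method. It inserts a second robust estimator, trained on the unobserved set $D$, and compares the resolvent formulas of the two. This requires three imported exponential tail bounds, their conversion into moments up to order four, the Cordes inequality for operator powers, and a moment bound for the RKHS norm of the inserted estimator. Six groups of terms are then estimated in each of the three ranges of $r$. None of these steps is needed below. The exponent $p+1$ also appears in recent work on the related method of robust gradient descent \cite{meng}.

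The closest elementary analysis is that of Mourtada and Rosasco \cite{mr}, who avoid concentration inequalities by using exchangeability. They treat one-stage least squares with $f_\rho\in\HK$, and their bias bound does not improve beyond $r=\frac12$. We do not use their exchangeability argument, but the trace inequality in our Lemma \ref{noise} occurs in their proof, where it is derived from matrix concavity.

Several other ingredients also have precedents. The norm comparison in Lemma \ref{compare} is known from Guo, Lin and Zhou \cite{glz}, via a second order decomposition of resolvents and the Cordes inequality; we obtain it from a scalar quadratic inequality. The variance calculation in that lemma is as in \cite{cd,lgz}, Lemma \ref{bags} is a variant of estimates in \cite{szabo,fang}, and the approximation bound \eqref{approx} is classical \cite{sz}. Treating $V'-1$ as a perturbation comes from \cite{ghs,yhz}. Testing a first-order condition against the error is a standard device for non-convex estimators \cite{lw}. For least squares DR, Bachoc et al.\ \cite{bachoc} already argue from the variational problem instead of a closed formula, although they retain the intermediate estimator. What we add is the decomposition in Proposition \ref{key}, arranged so that second moments suffice. All the estimates we use are proved below.

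\begin{cor}\label{large}
In Theorem \ref{rates}, if $p>0$ and $\sigma\ge n^{\frac{p+1/2+q}{2p(2s+\beta)}}$, then $\E\|\fs-f_\rho\|_\rho\le Cn^{-\frac q{2s+\beta}}$.
\end{cor}

The threshold in \cite[Corollary 1]{yhz} has $p+1+r$ in place of $p+\frac12+q$. The remaining main results of \cite{yhz} compare RDR with least squares. They have a deterministic version, which is not needed for Theorem \ref{rates}. Put
\[
R_\la=M\big(1+\kappa C_V\la^{-1/2}\big).
\]

\begin{thm}\label{gap}
For all $\la,\sigma>0$ and every sample with $\max_i|y_i|\le M$,
\[
\big\|\fs-\fls\big\|_\infty\le \frac{c_p\kappa^2MR_\la^{2p}}{\la\sigma^{2p}}.
\]
\end{thm}

Since $\la^{-1}\le\la^{-p-1}+\la^{-1/2}$, the right side is at most a constant times $\sigma^{-2p}(\la^{-p-1}+\la^{-1/2})$. This gives \cite[Theorem 2 and Corollary 2]{yhz}, up to the value of the constant.

\section{Sampling operators}
We first fix notation for some standard facts about $L_K$. The inclusion $J:\HK\to L^2$ is Hilbert--Schmidt with norm at most $\kappa$, and the reproducing property gives
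\begin{equation}\label{adj}
\ip{L_Kg}{h}_K=\ip gh_\rho,\qquad g\in L^2,\ h\in\HK.
\end{equation}
Thus $L_K$ acts as $JJ^*$ on $L^2$ and as $J^*J$ on $\HK$, with the same nonzero eigenvalues. Fix an orthonormal basis $(\varphi_j)$ of the separable space $\HK$ with $L_K\varphi_j=t_j\varphi_j$. Then $t_j=\|\varphi_j\|_\rho^2\in[0,\kappa^2]$ and $\N(\la)=\sum_jt_j/(\la+t_j)$.

Equip $\mathbb R^n$ with the inner product $\ip c{c'}_n=\frac1n\sum_ic_ic_i'$ and its norm $|\cdot|_n$. For a function $h$ on $X_\mu$, let
\[
Sh=(h(\mu_i))_{i=1}^n,\qquad \hat Sh=(h(\hat\mu_i))_{i=1}^n.
\]
As an operator on $\HK$, $S$ has adjoint $S^*c=\frac1n\sum_ic_iK_{\mu_i}$, and $L_{K,D}=S^*S=\frac1n\sum_i\ip{K_{\mu_i}}{\cdot}_KK_{\mu_i}$ has mean $L_K$. On $\HK$ define $A=\la I+L_K$, $A_D=\la I+L_{K,D}$, and the regularized empirical norm
\[
\|h\|_D^2=\ip h{A_Dh}_K=|Sh|_n^2+\la\|h\|_K^2.
\]

If $\xi_1,\dots,\xi_m$ are i.i.d.\ square-integrable vectors in a separable Hilbert space, expanding the square gives
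\begin{equation}\label{var}
\E\Big\|\frac1m\sum_{j=1}^m\xi_j-\E\xi_1\Big\|^2\le\frac{\E\|\xi_1\|^2}m.
\end{equation}
The second sampling stage enters only through the following consequence.

\begin{lem}\label{bags}
Let $\delta=\big(\frac1n\sum_i\|K_{\hat\mu_i}-K_{\mu_i}\|_K^2\big)^{1/2}$. Then
\[
|(\hat S-S)h|_n\le\delta\|h\|_K\quad\text{for all }h\in\HK,\qquad \E\delta^2\le L^2(B_k/d)^\alpha.
\]
\end{lem}
\begin{proof}
The first claim follows from $h(\hat\mu_i)-h(\mu_i)=\ip h{K_{\hat\mu_i}-K_{\mu_i}}_K$. Applying \eqref{var} to the vectors $k(\cdot,x_{i,j})$, conditionally on $x_i$, gives $\E\|\hat\mu_i-\mu_i\|_H^2\le B_k/d$. The second claim follows from \eqref{holder} and the concavity of $t\mapsto t^\alpha$.
\end{proof}

\section{Key estimates and error decomposition}
\subsection{First-order condition and basic bounds}
Write $f=\fs$ and $\mathbf y=(y_i)_{i=1}^n$. Define the residuals, weights and weighted residuals by
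\[
e=\mathbf y-\hat Sf,\qquad w_i=V'(e_i^2/\sigma^2)\in(0,C_V],\qquad a_i=w_ie_i.
\]
Setting the derivative of \eqref{alg} in the direction $h$ equal to zero gives
\begin{equation}\label{foc}
\la\ip fh_K=\ip a{\hat Sh}_n,\qquad h\in\HK.
\end{equation}
We use no other property of $f$.

\begin{lem}\label{apriori}
We have $|a|_n\le C_VM$ and $\sqrt\la\,\|f\|_K\le C_VM$. Moreover, $|e_i|\le R_\la$ and $|w_i-1|\le c_p(R_\la/\sigma)^{2p}$ for every $i$.
\end{lem}
\begin{proof}
Take $h=f$ in \eqref{foc}. Since $2e_if(\hat\mu_i)=2e_i(y_i-e_i)\le y_i^2-e_i^2$, we get
\[
2\la\|f\|_K^2+\frac1n\sum_iw_ie_i^2\le\frac1n\sum_iw_iy_i^2\le C_VM^2.
\]
The first two bounds follow because $a_i^2\le C_Vw_ie_i^2$ and $C_V\ge1$. Then $|e_i|\le M+\kappa\|f\|_K\le R_\la$, and \eqref{window} gives the last bound.
\end{proof}

The next lemma passes from the empirical norm to the norm of $L^2$.

\begin{lem}\label{compare}
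Let $\Delta=\la^{-1/2}\|A^{-1/2}(L_K-L_{K,D})\|_{\rm HS}$, with the Hilbert--Schmidt norm on $\HK$. Then
\[
\|h\|_\rho\le(1+\Delta)\|h\|_D\quad\text{for all }h\in\HK,\qquad \E\Delta^2\le\frac{\kappa^2\N(\la)}{n\la}.
\]
\end{lem}
\begin{proof}
Put $z=\|A^{1/2}h\|_K$, so that $\|h\|_\rho\le z$ by \eqref{adj}. As $\sqrt\la\,\|h\|_K\le\|h\|_D$,
\[
z^2=\|h\|_D^2+\ip{A^{1/2}h}{A^{-1/2}(L_K-L_{K,D})h}_K\le\|h\|_D^2+z\Delta\|h\|_D.
\]
Either $z\le\|h\|_D$, or division by $z$ gives $z\le(1+\Delta)\|h\|_D$. This proves the first claim.

For the second, apply \eqref{var} to the rank-one operators $\xi_i=\ip{K_{\mu_i}}{\cdot}_K\,A^{-1/2}K_{\mu_i}$. Their average is $A^{-1/2}L_{K,D}$, and
\[
\E\|\xi_1\|_{\rm HS}^2\le\kappa^2\,\E\|A^{-1/2}K_{\mu_1}\|_K^2=\kappa^2\sum_j\frac{\E\varphi_j(\mu_1)^2}{\la+t_j}=\kappa^2\N(\la).\qedhere
\]
\end{proof}

The last lemma concerns the output noise $\eta=\mathbf y-Sf_\rho$.

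\begin{lem}\label{noise}
Let $Z=\|A_D^{-1/2}S^*\eta\|_K$. Then
\[
\ip\eta{Sh}_n\le Z\|h\|_D\quad\text{for all }h\in\HK,\qquad \E Z^2\le\frac{M^2\N(\la)}n.
\]
\end{lem}
\begin{proof}
The first claim follows from $\ip\eta{Sh}_n=\ip{A_D^{-1/2}S^*\eta}{A_D^{1/2}h}_K$. Given $\mu_1,\dots,\mu_n$, the operator $A_D$ is fixed, and the $\eta_i$ are independent and centered with variance at most $M^2$. Hence
\begin{align*}
\E[Z^2\mid\mu_1,\dots,\mu_n]&\le\frac{M^2}{n^2}\sum_i\ip{K_{\mu_i}}{A_D^{-1}K_{\mu_i}}_K=\frac{M^2}n\Tr(A_D^{-1}L_{K,D})\\
&=\frac{M^2}n\sum_j\big(1-\la\ip{\varphi_j}{A_D^{-1}\varphi_j}_K\big).
\end{align*}
The summands are nonnegative, so expectations may be taken term by term. By the Cauchy--Schwarz and Jensen inequalities,
\[
\E\ip{\varphi_j}{A_D^{-1}\varphi_j}_K\ge\E\frac1{\ip{\varphi_j}{A_D\varphi_j}_K}\ge\frac1{\la+t_j}.
\]
The $j$th summand therefore has mean at most $t_j/(\la+t_j)$, and these numbers sum to $\N(\la)$.
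\end{proof}

\subsection{Error decomposition and the general error bound}
Let $f_\la=A^{-1}L_Kf_\rho\in\HK$, and split the error as $f-f_\rho=u-b$, where
\[
u=f-f_\la,\qquad b=f_\rho-f_\la.
\]
The definition of $f_\la$ says that $\la f_\la=L_Kb$. By \eqref{adj},
\begin{equation}\label{pop}
\la\ip{f_\la}h_K=\ip bh_\rho,\qquad h\in\HK.
\end{equation}

\begin{pro}\label{key}
Almost surely,
\[
\|u\|_D\le W:=Z+|Sb|_n+(1+\Delta)\|b\|_\rho+\frac{2C_VM\delta}{\sqrt\la}+\frac{c_pR_\la^{2p+1}}{\sigma^{2p}}.
\]
\end{pro}
\begin{proof}
Subtract \eqref{pop} from \eqref{foc} with $h=u$, and add $|Su|_n^2$ to both sides:
\[
\|u\|_D^2=\ip{Su+a}{Su}_n+\ip a{(\hat S-S)u}_n-\ip bu_\rho.
\]
The definitions give $Su+e=\eta+Sb+(S-\hat S)f$. Therefore
\begin{equation}\label{identity}
\begin{split}
\|u\|_D^2={}&\ip\eta{Su}_n+\ip{Sb+(S-\hat S)f+(a-e)}{Su}_n\\
&+\ip a{(\hat S-S)u}_n-\ip bu_\rho.
\end{split}
\end{equation}
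Both $|Su|_n$ and $\sqrt\la\,\|u\|_K$ are at most $\|u\|_D$. Apply Lemma \ref{noise} to the first term, Lemmas \ref{bags} and \ref{apriori} to the next two, and Lemma \ref{compare} to the last. Since $a_i-e_i=(w_i-1)e_i$, the Cauchy--Schwarz inequality bounds the four terms by $\|u\|_D$ times, respectively,
\[
Z,\qquad |Sb|_n+\frac{C_VM\delta}{\sqrt\la}+\frac{c_pR_\la^{2p+1}}{\sigma^{2p}},\qquad\frac{C_VM\delta}{\sqrt\la},\qquad(1+\Delta)\|b\|_\rho.
\]
Adding these gives $\|u\|_D^2\le W\|u\|_D$.
\end{proof}

In \eqref{identity}, the robust correction $a-e$ is paired with $Su$, just as a change in the responses would be. Bounding it first in $\HK$, as in \cite{yhz}, costs a factor $\la^{-1/2}$. This accounts for the smaller exponent in Theorem \ref{rates}.

Taking expectations gives a bound that needs neither \eqref{reg} nor \eqref{cap}.

\begin{thm}\label{general}
Let $\la,\sigma>0$ and $\theta=1+\kappa\sqrt{\N(\la)/(n\la)}$. Then
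\[
\begin{split}
\E\big\|\fs-f_\rho\big\|_\rho\le{}&3\theta^2\|f_\rho-f_\la\|_\rho\\
&+\theta\bigg(M\sqrt{\frac{\N(\la)}n}+\frac{2C_VMLB_k^{\alpha/2}}{\sqrt{\la d^\alpha}}+\frac{c_pR_\la^{2p+1}}{\sigma^{2p}}\bigg).
\end{split}
\]
\end{thm}
\begin{proof}
Lemma \ref{compare} and Proposition \ref{key} give $\|f-f_\rho\|_\rho\le\|b\|_\rho+(1+\Delta)W$ and $\E(1+\Delta)^2\le\theta^2$. By Cauchy--Schwarz,
\[
\E\|f-f_\rho\|_\rho\le\|b\|_\rho+\theta\,(\E W^2)^{1/2}.
\]
The function $b$ is deterministic, so $\E|Sb|_n^2=\|b\|_\rho^2$. Minkowski's inequality and Lemmas \ref{bags}, \ref{compare} and \ref{noise} now yield
\[
(\E W^2)^{1/2}\le M\sqrt{\frac{\N(\la)}n}+(1+\theta)\|b\|_\rho+\frac{2C_VMLB_k^{\alpha/2}}{\sqrt{\la d^\alpha}}+\frac{c_pR_\la^{2p+1}}{\sigma^{2p}}.
\]
Finally, $1+\theta+\theta^2\le3\theta^2$.
\end{proof}

\section{Proofs of main results}
\subsection{Proof of Theorem \ref{rates} and Corollary \ref{large}}
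From $L_Kb=\la f_\la$ and \eqref{reg} we get $(\la I+L_K)b=\la L_K^rg_\rho$ in $L^2$. Since $0<q\le1$, we have $\la^{1-q}t^q\le\la+t$ for $t\ge0$. The spectral theorem gives
\begin{equation}\label{approx}
\|f_\rho-f_\la\|_\rho\le\|g_\rho\|_\rho\sup_{0\le t\le\kappa^2}\frac{\la t^r}{\la+t}\le\kappa^{2(r-q)}\|g_\rho\|_\rho\,\la^q.
\end{equation}
The choice of $\la$ means that $1/n=\la^{2s+\beta}$ and $\la\le1$. By \eqref{cap}, the lower bound on $d$, and $s\ge\frac12$,
\[
\frac{\N(\la)}n\le C_0\la^{2s},\qquad\theta\le\theta_0:=1+\kappa\sqrt{C_0},\qquad\frac1{\sqrt{\la d^\alpha}}\le\la^s,\qquad R_\la\le\frac{R_1}{\sqrt\la}.
\]
Insert these bounds into Theorem \ref{general} and use $\la^s\le\la^q$. We obtain
\[
\E\big\|\fs-f_\rho\big\|_\rho\le C_1\la^q+C_2\,\sigma^{-2p}\la^{-(p+1/2)},
\]
where
\[
C_1=3\theta_0^2\kappa^{2(r-q)}\|g_\rho\|_\rho+\theta_0M\big(\sqrt{C_0}+2C_VLB_k^{\alpha/2}\big),\qquad C_2=\theta_0c_pR_1^{2p+1}.
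\]
This proves \eqref{main} with $C=C_1+C_2$. The condition on $\sigma$ in Corollary \ref{large} says exactly that $\sigma^{-2p}\la^{-(p+1/2)}\le\la^q$, so the corollary follows. \qed

\subsection{Proof of Theorem \ref{gap}}
Let $v=f-\fls$ and $e'=\mathbf y-\hat S\fls$, so that $e=e'-\hat Sv$. With $V(t)=t$, equation \eqref{foc} and Lemma \ref{apriori} give $\la\ip{\fls}h_K=\ip{e'}{\hat Sh}_n$ and $|e'|_n\le M$. Subtract this equation from \eqref{foc} and take $h=v$:
\[
\la\|v\|_K^2=\frac1n\sum_i(w_i-1)e_i'\,v(\hat\mu_i)-\frac1n\sum_iw_i\,v(\hat\mu_i)^2\le c_p\Big(\frac{R_\la}\sigma\Big)^{2p}M\|v\|_\infty.
\]
The inequality uses $w_i>0$ and Lemma \ref{apriori}. The theorem follows from $\|v\|_\infty^2\le\kappa^2\|v\|_K^2$. \qed

\end{document}
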